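# Misalignment Is a Delay: Sharp Test Error of FedAvg with and without Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained initialization narrows the accuracy gap between federated learning on heterogeneous data and centralized learning. Jhunjhunwala, Sharma, Xu and Joshi (2025) explained this for two-layer ReLU CNNs through an upper bound on the test error of FedAvg. Their bound discounts each initially misaligned filter by $\theta=h+(1-h)/\tau$, where $h$ measures label balance within clients and $\tau$ is the number of local steps. We show that the cost of misalignment is instead a delay, logarithmic in $1/\theta$, after which the filter learns at full speed. Under weaker assumptions, we prove upper and lower test error bounds whose exponents agree up to constants and a short shift of this delay. For larger initialization scales we find the exact limiting error. This gives a separation: in an explicit setting, pre-training on a vanishing fraction of extra data doubles the normalized margin under label skew, and gives no asymptotic gain for IID or centralized training. We also determine, up to constants, the number of rounds needed to reach a given training loss.

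## 1 Introduction

In federated learning (FL), clients train copies of a model on their own data and a server periodically averages them (McMahan et al., 2017). This procedure, FedAvg, loses accuracy when the clients hold different labels. Experiments show that much of the loss disappears when training starts from a pre-trained model (Chen et al., 2023; Nguyen et al., 2023).

Jhunjhunwala et al. (2025), henceforth JSXJ, traced this effect to filters that initially point away from the signal. For a two-layer CNN with $m$ filters per class, of which the set $A_j$ is aligned for class $j$, their Theorem 2 bounds the test error by
$$
\frac12\sum_{j=\pm1}\exp\Big(-c\Lambda^2\Big[\tfrac{|A_j|}{m}+\big(1-\tfrac{|A_j|}{m}\big)\theta\Big]^2\Big),\qquad \Lambda^2=\frac{n\|\boldsymbol\mu\|^4}{\sigma_p^4d},\quad \theta=h+\frac{1-h}{\tau}, \tag{1}
$$
when $\Lambda$ exceeds a constant. (We quote the stronger form derived in their appendix. Their displayed statement has $n/d$ in place of $nd$ in front of $\mathrm{SNR}^4$.) For small $\Lambda$ they give the lower bound $0.1$.

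No lower bound accompanies (1). Moreover, random initialization has $|A_j|\approx m/2$, so the unspecified constant $c$ absorbs the whole advantage of having every filter aligned. This leaves a question:

> *How much test accuracy does a misaligned initialization actually cost in FL?*

**Our contributions.**

1. We bound the test error from above and below for every partition, every $\tau$ and every pattern of alignment (Theorem 2). Both bounds are governed by an explicit alignment delay.
2. We improve the factor $\theta$ in (1) to $\max\{\theta,\,1-C\log(2/\theta)/T_1\}$, where $T_1$ is the length of the first stage of training. Under the hypotheses of JSXJ, it can be replaced by an absolute constant from the second round on (Corollary 1). The exponent improves by a factor of up to order $\tau^2$.
3. For larger initialization scales we compute the limiting error exactly (Corollary 2). Analyzing the pre-training run as well, we prove that pre-training closes the gap between non-IID and centralized training (Theorem 3).
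4. We find the order of the number of rounds needed to reach training loss $\epsilon$ (Theorem 1). Local steps give a linear speedup in the second stage of training too.

**Related Work.** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023) found the threshold $\Lambda\asymp1$ for centralized ReLU CNNs. From them we take the persistence of active filters, the comparison of loss derivatives across samples, and the use of concentration, reflection and shifts of the test noise. JSXJ carried these tools to FedAvg and observed that a misaligned filter stalls on a client with a single label. The potential $x+e^x$ appears in Meng et al. (2024). Shang et al. (2024) study initialization when both layers are trained centrally.

Huang et al. (2024) and Bao et al. (2024) analyze feature learning in FL when clients have different signals. Li et al. (2026) do so for decentralized training, with local updates and larger initialization scales. They prove upper bounds and a constant lower bound for weak signals. These works do not analyze the alignment of filters under label skew. For linear logistic regression, Crawshaw et al. (2025a,b) proved loss bounds of order $1/(\tau t)$ after an initial phase. Theorem 1 is a two-sided counterpart for the CNN.

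## 2 Problem Setup

We use the model of JSXJ. Throughout, $c,C$ are positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $x_+=\sigma(x)=\max(x,0)$, $\log^+x=(\log x)_+$ and $Q(x)=\mathbb P(\mathcal N(0,1)>x)$.

**Data-Generation Model.** Fix a nonzero $\boldsymbol\mu\in\mathbb R^d$, and let $\Pi$ project onto $\boldsymbol\mu^\perp$. A sample has a uniform label $y\in\{\pm1\}$ and two patches, $y\boldsymbol\mu$ and an independent $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. We draw $n$ independent samples and divide them among $K\ge2$ clients, with $N=n/K$ each. The partition may depend on the data.

**Measure of Data Heterogeneity.** Let $p_{j,k}$ be the share of label $j$ at client $k$, and let $\pi_j=\frac1K\sum_kp_{j,k}$. JSXJ use $h=\frac1K\sum_k\min(p_{+1,k},p_{-1,k})$. Two-sided bounds need a finer quantity, which we call the *mixing index*:
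$$
H_j=\max\Big\{a\in[0,1]:\ \frac1K\sum_kp_{j,k}\,\mathbf 1(p_{-j,k}\ge a)\ge a\Big\}.
$$
It is the largest $a$ such that at least $an$ samples of class $j$ lie at clients where the other class has share at least $a$. Lemma 3 shows that $h/2\le H_j\le\min\{\sqrt h,Kh\}$.

**Two-Layer CNN.** With filters $\mathbf w_{j,r}\in\mathbb R^d$, the network is
$$
f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle\mathbf w_{j,r},y\boldsymbol\mu\rangle)+\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle)\big].
$$

**FL Training and Test Objectives.** Let $\ell(z)=\log(1+e^{-z})$. The loss $L_k$ is the average of $\ell(y_if(\mathbf W,\mathbf x_i))$ over client $k$, and $L=\frac1K\sum_kL_k$. The test error is $L^{0-1}_{\mathcal D}(\mathbf W)=\mathbb P(y\ne\operatorname{sign}f(\mathbf W,\mathbf x))$.

**The FedAvg Algorithm.** In round $t$, each client starts from $\mathbf W^{(t)}$ and takes $\tau$ gradient steps of size $\eta$ on $L_k$, with $\sigma'(0)=1$. The average of the resulting models is $\mathbf W^{(t+1)}$. The case $\tau=1$ is centralized gradient descent.

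We abbreviate
$$
\gamma=\frac{\|\boldsymbol\mu\|^2}{\sigma_p^2d},\quad \nu=\sqrt{\frac nd},\quad \Lambda=\frac{n\gamma}{\nu},\quad \lambda=\frac{\eta\sigma_p^2d}{Nm},\quad b=\frac{\lambda\tau}2,\quad T_1=\frac Kb=\frac{2mn}{\eta\tau\sigma_p^2d}.
$$

## 3 Main Results

### 3.1 Filter Alignment at Initialization

Put $u_{j,r}=\langle\mathbf w_{j,r},j\boldsymbol\mu\rangle$. As in JSXJ, a filter is *aligned* if $u_{j,r}\ge0$, and $A_j=\{r:u^{(0)}_{j,r}\ge0\}$.

To cover pre-trained models, we take $\mathbf w^{(0)}_{j,r}=\tilde{\mathbf w}_{j,r}+\hat{\mathbf w}_{j,r}$. The $\tilde{\mathbf w}_{j,r}$ are independent $\mathcal N(0,\sigma_0^2\mathbf I)$ vectors, and the $\hat{\mathbf w}_{j,r}$ may depend on them arbitrarily. Together they are independent of the training data. Let $\beta=\sigma_0\sigma_p\sqrt d$.

### 3.2 Signal Noise Decomposition and the Alignment Delay

Every iterate has the form
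$$
\mathbf w_{j,r}=\Pi\mathbf w_{j,r}^{(0)}+j\,u_{j,r}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\sum_{i=1}^n jy_i\,\rho_{j,r,i}\frac{\boldsymbol\xi_i}{\sigma_p^2d},\qquad \rho_{j,r,i}\ge0. \tag{2}
$$
The noise coefficients follow a deterministic clock. Let $\Psi(x)=x+e^x$ and $D(x,b)=\Psi^{-1}(\Psi(x)+b)-x$, and define
$$
X_0=0,\qquad D_t=D(X_t,b),\qquad X_{t+1}=X_t+D_t/K .
$$
We will see that all training margins are close to $X_t$. The signal coefficients are governed by
$$
B_t=n\gamma(X_{t+1}-X_t),\qquad \omega_{j,t}=H_jB_t+\frac{\eta\|\boldsymbol\mu\|^2}{m}e^{-X_t}.
$$
Here $B_t$ is the gain of an aligned filter in round $t$, and $\omega_{j,t}$ is the amount of misalignment that one round can remove completely.

**Definition 1.** The *alignment delay* of a misalignment $v>0$ is
$$
\Delta_j(v)=\min\{t\ge0:\ \pi_j^{\,t}\,v\le\omega_{j,t}\}.
$$

Since $\pi_j$ is close to $1/2$, the delay is roughly $\log_2^+(v/\omega_{j,0})$.

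### 3.3 Training Loss Convergence and Test Error Guarantee

Fix a horizon $T^*$ and $\delta\in(0,1)$. Let $\alpha=\log(e+bT^*)$ and $\iota=\log(4mn/\delta)$. Let $0<\kappa\le\kappa_0$, where $\kappa_0$ is a small absolute constant.

**Condition 1.**

- (C1) $n\alpha\sqrt{\iota/d}\le\kappa$ and $n\gamma\alpha\le\kappa$.
- (C2) $\min\{m,n\}\ge\iota/\kappa^2$.
- (C3) $0<\beta\le\kappa\min\{\iota^{-1/2},\nu\sqrt m\}$.
- (C4) $\lambda\le\kappa$.

We call the initialization *admissible* if, for all $j,r$,
$$
0<|u^{(0)}_{j,r}|\le\kappa\nu,\qquad \sigma_p\|\Pi\hat{\mathbf w}_{j,r}\|\le\kappa\min\{\nu,\beta/\sqrt\iota\}.
$$

The conditions of JSXJ imply Condition 1. They require $\beta\lesssim\nu/\tau$, $\lambda\lesssim1/(Nm)$ and a lower bound on $\|\boldsymbol\mu\|$, none of which is needed here. With high probability, Gaussian initialization has $|u^{(0)}_{j,r}|\le C\beta\sqrt{\gamma\iota}$, which is at most $\kappa\nu/\tau$ under their conditions. It is therefore admissible, and remains so after any change of the signs of the $u^{(0)}_{j,r}$.

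For exact constants we use one more condition, which is compatible with polylogarithmic width:

- (C5) $\beta\ge\kappa^{-2}\nu\alpha\sqrt\iota$.

Theorems 1 and 2, Corollary 1, and Lemmas 1 and 2 assume Condition 1. They hold on a single event of probability at least $1-\delta$, whenever the initialization is admissible.

**Theorem 1 (Training Loss Convergence).** *For all $t\le T^*$ we have $L(\mathbf W^{(t)})\asymp e^{-X_t}$. For $0<\epsilon\le c$, put*
$$
\overline T(\epsilon)=1+\frac{T_1}{\epsilon}+K\log\frac{\log(e+b)}{\log(e+b\epsilon)} .
$$
*Then, for $t\le T^*$, the loss is at most $\epsilon$ if $t\ge C\overline T(\epsilon)$, and it exceeds $\epsilon$ if $t<c\overline T(\epsilon)$.*

The last term is at most $K\log(1+\log(1/\epsilon))$. For comparison, JSXJ guarantee one iterate with loss at most $\epsilon$ within $O(T_1+\tau T_1\epsilon^{-1}\log(\tau/\epsilon))$ rounds.

Now let $R=\log(e+1/T_1)$ and let $C_0$ be a large absolute constant. For $r\notin A_j$ set
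$$
\underline\Delta_{j,r}=\Delta_j\big(|u^{(0)}_{j,r}|/(C_0R)\big),\qquad \overline\Delta_{j,r}=\Delta_j\big(C_0|u^{(0)}_{j,r}|\big)+1 .
$$
At round $t$, define
$$
\underline\Phi_j=\frac{|A_j|}m+\frac1m\sum_{r\notin A_j}\Big(1-\frac{X_{\overline\Delta_{j,r}}}{X_t}\Big)_+,\qquad
\overline\Phi_j=\frac{|A_j|}m+\frac1m\sum_{r\notin A_j}\Big(1-\frac{X_{\underline\Delta_{j,r}}}{X_t}\Big)_+ .
$$

**Theorem 2 (Two-Sided Test Error Bound).** *We have $\overline\Delta_{j,r}-\underline\Delta_{j,r}\le CR$. At every round $t\le T^*$ with $L(\mathbf W^{(t)})\le1/2$, the following hold.*

1. *The test error satisfies*
$$
c\sum_{j=\pm1}\exp\big(-C\Lambda^2\overline\Phi_j^2\big)\ \le\ L_{\mathcal D}^{0-1}(\mathbf W^{(t)})\ \le\ \sum_{j=\pm1}\exp\big(-c\Lambda^2\underline\Phi_j^2\big).
$$
2. *It also satisfies $L_{\mathcal D}^{0-1}(\mathbf W^{(t)})\ge\frac14-C\kappa-C\Lambda\max_j\overline\Phi_j$.*
3. *If (C5) holds, then*
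$$
\frac12\sum_jQ(2\Lambda\overline\Phi_j)-C\kappa^{2/3}\ \le\ L_{\mathcal D}^{0-1}(\mathbf W^{(t)})\ \le\ \frac12\sum_jQ(2\Lambda\underline\Phi_j)+C\kappa^{2/3}.
$$

A misaligned filter thus forfeits the part of the clock that elapses during its delay. When $T_1\ge1$, the two delays differ by $O(1)$ rounds and $\overline\Phi_j-\underline\Phi_j\le C/T_1$. The next statement compares directly with (1).

**Corollary 1.** *The upper bound in Theorem 2(1) holds with $\underline\Phi_j$ replaced by $\frac{|A_j|}m+(1-\frac{|A_j|}m)\phi$, where*
$$
\phi=\max\Big\{\theta,\ 1-\frac{C\log(2/\theta)}{T_1}\Big\}.
$$
*If $\max_{j,r}|u^{(0)}_{j,r}|\le\kappa\nu/\tau$ and $t\ge2$, it also holds with $\phi=1/3$. In that case, for $\Lambda\ge C$, the test error is $\exp(-\Theta(\Lambda^2))$ for all $A_j$, $h$ and $\tau$.*

The second case covers the hypotheses of JSXJ. Under those hypotheses, misalignment therefore does not change the order of the exponent after the first round. Their synthetic experiments with $\tau=100$ lie outside that range: they use $\sigma_0=10^{-2}$, while $\sqrt n/(\sigma_pd\tau)\approx7\cdot10^{-4}$.

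### 3.4 Impact of Filter Alignment and Data Heterogeneity on Signal Learning

Suppose each client holds one label and filter $(j,r)$ is misaligned. Clients with label $j$ do not move $u_{j,r}$. The others push it just past zero and then stall. Averaging therefore multiplies the misalignment by about $\pi_j$. The following lemma makes this precise for every partition.

**Lemma 1.** *There is an absolute constant $M$ such that the following holds for $t<T^*$. Put $v=-u^{(t)}_{j,r}$ and $v'=-u^{(t+1)}_{j,r}$.*

- *(a) If $v>0$, then $v'\le\max\{\pi_jv,\ v-B_t/M\}$.*
- *(b) If $v>M\omega_{j,t}$, then $v'\ge\pi_jv-M\omega_{j,t}$.*
- *(c) If $0<v\le\omega_{j,t}/M$, then $v'\le0$.*
- *(d) For every $v$, we have $\theta B_t/M\le v-v'\le MB_t$.*

Part (d) corresponds to the estimate behind (1). Parts (a)–(c) locate the round in which the filter becomes aligned.

Let $\zeta=\kappa$ if (C5) holds and $\zeta=1$ otherwise. From now on, $A\approx B$ means $e^{-C\zeta}B\le A\le e^{C\zeta}B$.

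**Lemma 2.** *Let $t\le T^*$. If $r\in A_j$, then $u^{(t)}_{j,r}-u^{(0)}_{j,r}\approx n\gamma X_t$. If $r\notin A_j$, then*
$$
e^{-C\zeta}n\gamma\big(X_t-X_{\overline\Delta_{j,r}}\big)_+-C\kappa\nu(1+X_t)\ \le\ \big(u^{(t)}_{j,r}\big)_+\ \le\ e^{C\zeta}n\gamma\big(X_t-X_{\underline\Delta_{j,r}}\big)_+ .
$$

### 3.5 Impact of Pre-Training on Federated Learning

Theorem 2(3) is precise enough to distinguish random from aligned initialization. Let $\chi(x)=\Psi^{-1}(1+x)$. Limits of random quantities below are in probability.

**Corollary 2 (Exact Limit).** *Consider a sequence of problems satisfying (C1)–(C5), with $K$ and $\Lambda$ fixed, $\kappa,\delta\to0$, $T=T^*\to\infty$ and $T/T_1\to\bar t\in[2,\infty)$. Suppose the initialization is admissible with probability tending to one.*

1. *If all filters are aligned with probability tending to one, then $L^{0-1}_{\mathcal D}(\mathbf W^{(T)})\to Q(2\Lambda)$.*
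2. *If the initialization is Gaussian ($\hat{\mathbf w}=0$) and, for both $j$,*
$$
\min\Big\{1,\ \frac1T\log_2^+\frac{m\sigma_0}{\eta\|\boldsymbol\mu\|(1+\tau H_j)}\Big\}\to a,
$$
*then $L^{0-1}_{\mathcal D}(\mathbf W^{(T)})\to Q\big(\Lambda\,[\,2-\chi(a\bar t)/\chi(\bar t)\,]\big)$.*

We apply this to a model that has actually been pre-trained.

**Theorem 3 (Pre-Training Closes the Gap).** *Fix $\Lambda>0$ and $c_0\in(0,1]$, and let $n\to\infty$ through even integers. Take*
$$
K=2,\quad d=n^3,\quad m=n^2,\quad \sigma_p=1,\quad \|\boldsymbol\mu\|^2=\Lambda n,\quad \sigma_0=n^{-7/4}.
$$
*Run FedAvg for $T=\lceil\frac15\log_2n\rceil$ rounds with $\tau=n$ and $\eta=4/(nT)$, or run $nT$ centralized steps of the same size.*

*For pre-training, draw $n'=2\lceil n^{4/5}\rceil$ independent samples with a signal $\boldsymbol\mu'$ such that $\|\boldsymbol\mu'\|=\|\boldsymbol\mu\|$ and $\langle\boldsymbol\mu',\boldsymbol\mu\rangle\ge c_0\|\boldsymbol\mu\|^2$. Run $4n$ centralized steps of size $n'/n^2$ on them from the Gaussian initialization.*

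*The downstream test errors have the following limits.*

| Initialization | Centralized | FedAvg, random split | FedAvg, split after sorting by label |
|---|---|---|---|
| Random | $Q(2\Lambda)$ | $Q(2\Lambda)$ | $Q(\Lambda)$ |
| Pre-trained | $Q(2\Lambda)$ | $Q(2\Lambda)$ | $Q(2\Lambda)$ |

For $\Lambda=1$, the two values are about $2.3\%$ and $15.9\%$. In the sorted split, $T_1$ has order $\log(1/\theta)$ and the misaligned filters contribute nothing in the limit. So the logarithm in Corollary 1 reflects a delay that really occurs.

## 4 Conclusion and Future Work

Label skew delays misaligned filters by a number of rounds that is logarithmic in the local steps and the mixing index. Aligning the filters by pre-training helps when this delay takes up a noticeable part of training. Our results retain the assumptions $d\gtrsim n^2$ and $n\gamma\lesssim1$ of earlier work. The exact constant requires (C5); for smaller initializations we identify the exponent only up to constants. Multi-class data, partial participation and deeper networks remain open.

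## References

- Bao, Y., Crawshaw, M., and Liu, M. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. ICML, 2024.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- Chen, H.-Y., Tu, C.-H., Li, Z., Shen, H.-W., and Chao, W.-L. On the importance and applicability of pre-training for federated learning. ICLR, 2023.
- Crawshaw, M., Woodworth, B., and Liu, M. Local steps speed up Local GD for heterogeneous distributed logistic regression. arXiv:2501.13790, 2025a.
- Crawshaw, M., Woodworth, B., and Liu, M. Constant stepsize Local GD for logistic regression: Acceleration by instability. arXiv:2506.13974, 2025b.
- Huang, W., Shi, Y., Cai, Z., and Suzuki, T. Understanding convergence and generalization in federated learning through feature learning theory. ICLR, 2024.
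- Jhunjhunwala, D., Sharma, P., Xu, Z., and Joshi, G. Initialization matters: Unraveling the impact of pre-training on federated learning. TMLR, 2025. We refer to the version arXiv:2502.08024.
- Kou, Y., Chen, Z., Chen, Y., and Gu, Q. Benign overfitting in two-layer ReLU convolutional neural networks. ICML, 2023.
- Li, G., Ding, M., Tao, Y., Fu, S., Chen, Y., and Wang, D. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Meng, X., Zou, D., and Cao, Y. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. ICML, 2024.
- Nguyen, J., Wang, J., Malik, K., Sanjabi, M., and Rabbat, M. Where to begin? On the impact of pre-training and initialization in federated learning. ICLR, 2023.
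- Shang, S., Meng, X., Cao, Y., and Zou, D. Initialization matters: On the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139, 2024.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

# Appendix

## A Theory Notation and Preliminaries

Besides Hoeffding's inequality, we use four standard Gaussian facts.

- (G1) With probability at least $1-2e^{-x^2/2}$, the singular values of a $k\times k'$ standard Gaussian matrix with $k\le k'$ lie within $\sqrt k+x$ of $\sqrt{k'}$ (Vershynin, 2012, Corollary 5.35).
- (G2) An $A$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x\ge0$ or more with probability at most $e^{-x^2/(2A^2)}$ (Boucheron et al., 2013, Theorem 5.6).
- (G3) A set of probability at least $1/2$ under $\mathcal N(\mathbf z,\mathbf I)$ has probability at least $Q(\|\mathbf z\|)$ under $\mathcal N(0,\mathbf I)$. This is the Neyman–Pearson lemma.
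- (G4) Jointly Gaussian standard variables $G,G'$ with correlation $\varrho$ satisfy $0\le\operatorname{Cov}(|G|,|G'|)\le\varrho^2$. This follows from the Hermite expansion of the even function $|\cdot|$.

### A.1 Coefficient Update Equations

A superscript $(t,s)$ denotes the state after $s$ local steps of round $t$, and $(t)$ means $(t,0)$. Quantities indexed by a sample $i$ are evaluated in the local model of the client holding $i$. Put
$$
z_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle,\qquad g_i=\frac1{1+e^{y_if(\mathbf W,\mathbf x_i)}},\qquad \bar\rho_i=\frac1m\sum_r\rho_{y_i,r,i}.
$$
Let $q_i$ be the fraction of $r\in[m]$ with $z_{y_i,r,i}\ge0$. Differentiating $L_k$ shows that a local step at client $k$, with sample set $I_k$, preserves (2). It increases
$$
\begin{aligned}
\rho_{j,r,i}\ &\text{ by }\ \lambda g_i\mathbf 1(z_{j,r,i}\ge0)\qquad(i\in I_k),\\
\bar\rho_i\ &\text{ by }\ \lambda q_ig_i\qquad(i\in I_k),\\
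u_{j,r}\ &\text{ by }\ \lambda\gamma\sum_{i\in I_k}g_i\mathbf 1(jy_iu_{j,r}\ge0).
\end{aligned} \tag{3}
$$
The server adds up the increments of all clients and divides by $K$. In particular, $u_{j,r}$ is nondecreasing along local steps and along global rounds.

### A.2 The Mixing Index and the Clock

**Lemma 3.** *We have $\frac1K\sum_kp_{j,k}\mathbf 1(p_{-j,k}>H_j)\le H_j$ and $h/2\le H_j\le\min\{\sqrt h,Kh\}$.*

*Proof.* The function $\varphi(a)=\frac1K\sum_kp_{j,k}\mathbf 1(p_{-j,k}\ge a)$ is nonincreasing and left-continuous, and $\varphi(1)=0$. So the maximum defining $H_j$ is attained and is less than $1$. Letting $a\downarrow H_j$ in $\varphi(a)<a$ gives the first claim.

Averaging $\min(p_{j,k},p_{-j,k})\le H_j+p_{j,k}\mathbf 1(p_{-j,k}>H_j)$ over $k$ gives $h\le2H_j$. Also $H_j^2\le H_j\varphi(H_j)\le\frac1K\sum_kp_{j,k}p_{-j,k}\le h$.

Finally, every minority share is at most $Kh$. If $a>Kh$, then $p_{-j,k}\ge a$ forces $p_{j,k}$ to be the minority share. Hence $\varphi(a)\le h<a$. ∎

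For $0\le s\le\tau$, let $X_{t,s}=X_t+D(X_t,bs/\tau)$.

**Lemma 4.** *Let $x,x'\ge0$ and $b_1,b_2>0$.*

1. *$D(x,b_1)$ increases in $b_1$ and decreases in $x$, while $x+D(x,b_1)$ increases in $x$. Moreover, $D(x,b_1)\le b_1$ and $D(x,b_1)\asymp\log(1+b_1e^{-x})$.*
2. *$|\log D(x,b_1)-\log D(x',b_2)|\le|x-x'|+|\log(b_1/b_2)|$.*
3. *The increments of $X_t$ are nonincreasing, and $X_t\le\log(1+t/T_1)$. For $t<T^*$ we have $X_{t,s}\le\alpha$. For integers $t,l\ge0$,*
$$
\omega_{j,t}\ \ge\ \omega_{j,t+l}\ \ge\ e^{-(X_{t+l}-X_t)}\omega_{j,t}\ \ge\ \frac{\omega_{j,t}}{1+l/T_1}. \tag{4}
$$
4. *Let $x^{(0,0)}=0$ and $x^{(t+1,0)}=x^{(t,0)}+(x^{(t,\tau)}-x^{(t,0)})/K$. As long as every local step increases $\Psi(x^{(t,s)})$ by an amount in $[e^{-a}\lambda/2,\,e^a\lambda/2]$, we have*
$$
|x^{(t,s)}-X_{t,s}|\le2a,\qquad e^{-3a}D_t\le x^{(t,\tau)}-x^{(t,0)}\le e^{3a}D_t .
$$

*Proof.* The number $D=D(x,b_1)$ solves $F_x(D):=D+e^x(e^D-1)=b_1$. Part 1 follows from this equation, the monotonicity of $\Psi$, and $0\le D\le e^x(e^D-1)$.

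For part 2, let $A=\exp(|x-x'|+|\log(b_1/b_2)|)$. Convexity gives
$$
F_{x'}(AD)\ge AF_{x'}(D)\ge Ae^{-|x-x'|}b_1\ge b_2 .
$$
So $D(x',b_2)\le AD$, and the other direction is symmetric.

For part 3, the increments decrease by part 1. Convexity gives $\Psi(X_{t+1})\le\Psi(X_t)+b/K$, which yields the bounds on $X_t$ and $X_{t,s}$. Then (4) follows from part 2 and $X_{t+l}-X_t\le X_l$.

For part 4, put $U=e^x(e^D-1)\ge D$. Then
$$
D+e^{2a}U\ge D+(2e^a-1)U\ge e^a(D+U),
$$
so $D(x+2a,e^ab_1)\le D(x,b_1)$. Combined with part 1, this shows that if $x\le x'+2a$, $b_1\le e^ab_2$ and $\varrho\in[0,1]$, then
$$
x+\varrho D(x,b_1)\le x'+\varrho D(x',b_2)+2a .
$$
Apply this in both directions, with $\varrho=1/K$ between rounds and $\varrho=1$ within a round. Induction gives the first claim, and part 2 gives the second. ∎

## B Training Error Convergence of FedAvg

### B.1 Preliminary Lemma

Let $E_{ii'}=\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle/(\sigma_p^2d)-\mathbf 1(i=i')$. We sometimes index filters by a single letter $l=(j,r)$. Let $\tilde{\mathbf W}$ be the matrix with rows $\tilde{\mathbf w}_l$.

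**Lemma 5.** *With probability at least $1-\delta$, if the initialization is admissible, then:*

1. *$\|E_{II}\|_{\rm op}\le C\sqrt{|I|\iota/d}$ for every $I\subseteq[n]$, and $|\pi_j-\frac12|\le C\kappa$.*
2. *$|\sigma_p^2\langle\Pi\tilde{\mathbf w}_l,\Pi\tilde{\mathbf w}_{l'}\rangle-\beta^2\mathbf 1(l=l')|\le C\beta^2\sqrt{\iota/d}$ for all $l,l'$, and $\|\tilde{\mathbf W}\|_{\rm op}\le C\sigma_0(\sqrt d+\sqrt m)$.*
3. *$|\langle\tilde{\mathbf w}_l,\boldsymbol\xi_i\rangle|\le C\beta\sqrt\iota$ and $|\langle\hat{\mathbf w}_l,\boldsymbol\xi_i\rangle|\le C\kappa\beta$ for all $l,i$. Hence $|z^{(0)}_{l,i}|\le C\kappa$.*
4. *For each $i$, we have $q_i^{(0)}\ge\frac12-C\kappa$, and at most $(\frac12+C\kappa)m$ indices $r$ have $z^{(0)}_{y_i,r,i}\ge-\kappa\beta$.*

*Proof.* For part 1, use (G1) in $\boldsymbol\mu^\perp$ with $x=C\sqrt{|I|\iota}$, and a union bound over the at most $n^{|I|}$ sets of each size. Hoeffding's inequality and (C2) bound $\pi_j$. Part 2 is (G1), applied to each pair of filters and to $\tilde{\mathbf W}$. Part 3 is the Gaussian tail bound, conditionally on $\tilde{\mathbf w}$ and $\hat{\mathbf w}$.

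For part 4, condition on the data. The variables $\langle\tilde{\mathbf w}_{y_i,r},\boldsymbol\xi_i\rangle$, $r\in[m]$, are independent centered Gaussians with standard deviation at least $\beta/2$. Apply Hoeffding's inequality at the thresholds $\pm C\kappa\beta$, and then use part 3. ∎

We work on this event from now on. In particular, $\pi_j\in[0.4,0.6]$, so $\Delta_j(v)$ is finite by (4).

### B.2 Tracking the Noise Memorization Coefficients

For $0\le s<\tau$, let $D_{t,s}$ be proportional to $1/(1+e^{X_{t,s}})$, normalized so that $\sum_sD_{t,s}=D_t$. It is nonincreasing in $s$.

**Proposition 1.** *The following hold up to round $T^*$.*

1. *For all $j,r,i$,*
$$
z_{j,r,i}=jy_i\rho_{j,r,i}+O(\kappa),\qquad \rho_{-y_i,r,i}=O(\kappa),\qquad \rho_{j,r,i}\le3\bar\rho_i,\qquad y_if(\mathbf W,\mathbf x_i)=\bar\rho_i+O(\kappa).
$$
2. *For all $i$, we have $|\bar\rho_i^{(t,s)}-X_{t,s}|\le C$, $\ \bar\rho^{(t)}_i\asymp X_t$ and $\lambda g_i^{(t,s)}\asymp D_{t,s}$.*
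3. *Under (C5), all samples outside one set of size at most $C\kappa n$ satisfy $|\bar\rho_i^{(t,s)}-X_{t,s}|\le C\kappa$, $\ \bar\rho_i^{(t)}\approx X_t$ and $\lambda g_i^{(t,s)}\approx2D_{t,s}$.*

*Proof of 1 and 2.* We show by induction on $(t,s)$, in lexicographic order, that for every $i$:

- (I) $|y_if(\mathbf W,\mathbf x_i)-\bar\rho_i|\le1$;
- (II) $z_{y_i,r,i}\ge0$ whenever $z^{(0)}_{y_i,r,i}\ge0$.

Assume both at all earlier times. At those times $q_i\in[\frac12-C\kappa,1]\subset[\frac13,1]$. By (3) and the mean value theorem, each earlier step increased $\Psi(\bar\rho_i)$ by
$$
\lambda q_i\,\frac{1+e^{x}}{1+e^{y_if(\mathbf W,\mathbf x_i)}}\qquad\text{for some }x\in[\bar\rho_i,\bar\rho_i+\lambda]. \tag{5}
$$
So Lemma 4(4) applies with $a=3$. Up to and including the present time, we get $|\bar\rho_i-X_{t,s}|\le6$, and hence $\bar\rho_i\le C\alpha$. Comparing the increments in (3) gives $\rho_{j,r,i}\le3\bar\rho_i$. It also gives $|u_{j,r}|\le\kappa\nu+Cn\gamma\alpha\le C\kappa$ in every local model.

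In the model of the client holding $i$, (2) gives
$$
z_{j,r,i}=z^{(0)}_{j,r,i}+jy_i\rho_{j,r,i}+c_{j,r,i},\qquad c_{j,r,i}=\sum_{i'}E_{ii'}\,jy_{i'}\rho_{j,r,i'} . \tag{6}
$$
In this sum, samples of other clients have their coefficients from the start of the round. Thus $|c_{j,r,i}|\le Cn\alpha\sqrt{\iota/d}\le C\kappa$, and $z_{j,r,i}=jy_i\rho_{j,r,i}+O(\kappa)$. Substituting into $f$ gives $y_if=\bar\rho_i+O(\kappa)$, which proves (I).

At every earlier time, (I) and the bound on $\bar\rho_i$ give $g_i\asymp1/(1+e^{X_{t,s}})$ for all $i$. Therefore, by (C1),
$$
g_i-C\sqrt{\iota/d}\,\sum_{i'=1}^ng_{i'}\ge0 .
$$
Consider a filter with $z^{(0)}_{y_i,r,i}\ge0$. A local step changes $z_{y_i,r,i}$ by at least $\lambda$ times the left side. A full round changes it by at least $\lambda/K$ times the sum of the left side over $s$. This proves (II) and closes the induction.

The coefficient $\rho_{-y_i,r,i}$ grows only when $z_{-y_i,r,i}\ge0$, which requires $\rho_{-y_i,r,i}\le C\kappa$. It then grows by at most $\lambda\le\kappa$. Averaging takes a convex combination of its values at $(t,0)$ and $(t,\tau)$. Hence it stays $O(\kappa)$.

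Finally, Lemma 4(4) gives $\lambda\sum_sq_ig_i^{(t,s)}\asymp D_t$. Summing over rounds gives $\bar\rho^{(t)}_i\asymp X_t$. Since $q_i\asymp1$ and $g_i^{(t,s)}\asymp1/(1+e^{X_{t,s}})$, we also get $\lambda g_i^{(t,s)}\asymp D_{t,s}$.

*Proof of 3.* Fix a filter $l=(j,r)$. Let $\mathbf d^{(t,s)}\in\mathbb R^n$ have entries $jy_i(\rho_{l,i}^{(t,s+1)}-\rho_{l,i}^{(t,s)})$. By part 2, $\sum_s\|\mathbf d^{(t,s)}\|\le C\sqrt nD_t$.

Let $E^{\rm loc}$ be the block-diagonal part of $E$, with one block per client. The vector $(c_{l,i})_i$ at time $(t,s)$ equals
$$
\frac1K\sum_{t'<t}\sum_{s'<\tau}E\mathbf d^{(t',s')}+\sum_{s'<s}E^{\rm loc}\mathbf d^{(t,s')} .
$$
Let $c^*_{l,i}$ be the maximum of $|c_{l,i}|$ over time. Entrywise,
$$
\mathbf c_l^*\le\frac1K\sum_{t,s}|E\mathbf d^{(t,s)}|+\Big(\sum_t\Big(\sum_s|E^{\rm loc}\mathbf d^{(t,s)}|\Big)^2\Big)^{1/2}.
$$
We have $D_t\le\alpha$ and $\sum_{t<T^*}D_t\le K\alpha$. So Lemma 5(1) and (C5) give
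$$
\|\mathbf c^*_l\|\le C\sqrt n\Big(\alpha\sqrt{n\iota/d}+\alpha\sqrt K\sqrt{N\iota/d}\Big)\le C\sqrt n\,\kappa^2\beta .
$$

Call a sample $i$ *typical* if $c^*_{l,i}>\kappa\beta$ for at most $\kappa m$ filters. Since $\sum_{l,i}(c^*_{l,i})^2\le Cmn\kappa^4\beta^2$, at most $C\kappa n$ samples are not typical.

By (6), a filter with $z^{(0)}_{l,i}<-\kappa\beta$ and $c^*_{l,i}\le\kappa\beta$ never becomes active on $\boldsymbol\xi_i$, because $\rho_{l,i}=0$ until it does. By Lemma 5(4) and (II), typical samples therefore have $q_i=\frac12+O(\kappa)$ at all times. For them, part 1 shows that (5) equals $\frac\lambda2e^{O(\kappa)}$. Now apply Lemma 4(4) with $a=C\kappa$ and repeat the last paragraph of the proof of parts 1 and 2. ∎

### B.3 Proof of Theorem 1

By Proposition 1, every margin at round $t$ is $X_t+O(1)$. Hence $|\log L(\mathbf W^{(t)})+X_t|\le C_1$ for an absolute constant $C_1$.

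Let $I(A)=K\int_0^Adx/D(x,b)$. For $x\in[X_t,X_{t+1}]$, Lemma 4(1) and $K\ge2$ give
$$
D_t\ge D(x,b)\ge D_t-(x-X_t)\ge D_t/2 .
$$
Thus $t\le I(X_t)\le2t$.

Put $A=\log(1/\epsilon)$, and take $c$ small enough that $A\ge C_1+1$. If $t\ge I(A+C_1)$, then $X_t\ge A+C_1$ and the loss is at most $\epsilon$. Conversely, a loss of at most $\epsilon$ requires $X_t\ge A-C_1$, and so $t\ge\max\{1,I(A-C_1)/2\}$. Lemma 4(2) gives $I(x+1)\le(1+e)I(x)$ for $x\ge1$. Therefore $I(A\pm C_1)\asymp I(A)$.

With $w=be^{-x}$,
$$
\frac1{D(x,b)}\asymp\frac1{\log(1+w)}\asymp\frac1w+\frac{w}{(e+w)\log(e+w)}=\frac{e^x}b-\frac{d}{dx}\log\log(e+w).
$$
Integrating gives $I(A)\asymp\overline T(\epsilon)-1$. ∎

## C Proof of Theorem 2

Put $B_{t,s}=N\gamma D_{t,s}$, which we call the *budget* of step $s$. The budgets are nonincreasing in $s$ and sum to $B_t$. Proposition 1 gives $B_{t,0}\asymp N\gamma\lambda e^{-X_t}$, so
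$$
\omega_{j,t}\asymp H_jB_t+B_{t,0}. \tag{7}
$$
Each class has $(\frac12+O(\kappa))n$ samples. So Proposition 1 also gives, for either $j$,
$$
\frac{\lambda\gamma}K\sum_{i:y_i=j}g_i^{(t,s)}\approx B_{t,s},\qquad \frac{\lambda\gamma}K\sum_{i:y_i=j}\max_{s<\tau}g_i^{(t,s)}\approx B_{t,0}. \tag{8}
$$

### C.1 Proof of Lemma 1

Write $\pi,H,B,\omega$ for $\pi_j,H_j,B_t,\omega_{j,t}$. For a given client, write $p=p_{j,k}$ and $\bar p=1-p$. By (3) and Proposition 1(2), step $s$ increases $u=u_{j,r}$ by an amount within an absolute factor $M_0$ of
$$
B_{t,s}\big[\bar p\,\mathbf 1(u\le0)+p\,\mathbf 1(u\ge0)\big].
$$
Call the total increase at a client its *gain*. Then $v-v'$ is the average gain. We take $M$ large in terms of $M_0$ and the constants in (7).

*(a)* If $u$ reaches zero at a client, its gain is at least $v$. Otherwise its gain is at least $\bar pB/M_0$. In both cases the gain is at least $\bar p\min\{v,B/M_0\}$. The average of $\bar p$ is $1-\pi\ge0.4$, which proves (a).

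*(b)* We have $v>M_0HB$. A client with $\bar p\le H$ therefore never reaches zero, and it gains at most $M_0HB$.

At any other client, the last step taken from $u\le0$ ends at a value of at most $M_0B_{t,0}$. Later steps add at most $M_0pB$. So the gain is at most $v+M_0B_{t,0}+M_0pB$. It is also at most $M_0B$. Weighting these two bounds by $\bar p$ and $p$, the gain is at most
$$
\bar pv+M_0B_{t,0}+2M_0pB .
$$
Averaging and using Lemma 3 gives $v-v'\le(1-\pi)v+M_0B_{t,0}+3M_0HB$. Now use (7).

*(c)* If $B_{t,0}\ge HB/4$, the first step alone gives an average gain of at least $0.4B_{t,0}/M_0\ge\omega/M\ge v$.

Otherwise $\omega\le CHB$, so $v\le HB/(4M_0)$. Consider a client with $\bar p\ge H$. Its steps taken from $u<0$, other than the last such step, increase $u$ by less than $v$ in total. Their budgets therefore sum to at most $M_0v/H\le B/4$. The last such step has budget at most $B_{t,0}\le B/4$. So a budget of at least $B/2$ is spent at $u\ge0$, and the client gains at least $pB/(2M_0)$. By the definition of $H$, the average gain is at least $HB/(2M_0)\ge v$.

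*(d)* The bracket above always lies in $[\min(p,\bar p),1]$. At $s=0$ its average over clients is at least $0.4$, and $B_{t,0}\ge B/\tau$. So the average gain lies between $\max\{h,0.4/\tau\}B/M_0$ and $M_0B$. ∎

### C.2 Proof of Lemma 2

Drop the indices $j,r$. If $u^{(t')}>0$, only class $j$ contributes to (3) in round $t'$. Then (8) gives $u^{(t'+1)}-u^{(t')}\approx B_{t'}$. Summing over rounds proves the aligned case.

Now let $v=-u^{(0)}>0$ and $v_{t'}=-u^{(t')}$. Let $t_0\le t$ be the last round with $v_{t_0}>0$.

*Step 1: the signal after alignment.* We claim that
$$
e^{-C\zeta}n\gamma(X_t-X_{t_0+1})\le(u^{(t)})_+\le e^{C\zeta}n\gamma(X_t-X_{t_0}). \tag{9}
$$
This is trivial if $t_0=t$. Otherwise, the lower bound follows by summing the contribution of class $j$ over the rounds after $t_0$.

For the upper bound, consider a client in round $t_0$. Class $-j$ contributes only in steps taken from $u\le0$, and class $j$ does not contribute at $s=0$. So the final local value of $u$ is at most the contribution of class $-j$ in one step plus the contributions of class $j$ at steps $s\ge1$. By (8), $u^{(t_0+1)}\le e^{C\zeta}B_{t_0}$.

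Each later round $t'$ adds at most $e^{C\zeta}B_{t'}$, with one exception. If $u^{(t_0+1)}=0$, both classes contribute in the next round. In that case $0<u^{(t_0+2)}\le2e^{C\zeta}B_{t_0+1}\le e^{C\zeta}(B_{t_0}+B_{t_0+1})$. This proves (9).

*Step 2: $t_0\ge\min\{t,\underline\Delta\}$.* Let $v_*=v/(C_0R)$. By definition, $\omega_{t'}<\pi^{t'}v_*$ for all $t'<\underline\Delta$. For $t'=\underline\Delta-1-l$, inequality (4) also gives
$$
\omega_{t'}\le(1+l/T_1)\,\omega_{\underline\Delta-1}\le(1+l/T_1)\,\pi^{t'+l}v_* .
$$
Hence
$$
\sum_{t'<\underline\Delta}\pi^{-t'}\omega_{t'}\le v_*\sum_{l\ge0}\min\{1,\ 0.6^l(1+l/T_1)\}\le CRv_*=Cv/C_0 .
$$
For $C_0$ large, induction with Lemma 1(b) now gives, for $t'\le\min\{t,\underline\Delta\}$,
$$
\pi^{-t'}v_{t'}\ge v-\frac M\pi\sum_{t''<t'}\pi^{-t''}\omega_{t''}\ge\frac v2 .
$$
Lemma 1(b) applies at each step because $v_{t'}\ge\pi^{t'}v/2\ge M\pi^{t'}v_*>M\omega_{t'}$ for $t'<\underline\Delta$. Together with (9), this proves the upper bound of the lemma.

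*Step 3: the delay is not longer.* If $v>n\gamma$, then $n\gamma<\kappa\nu$ and the lower bound of the lemma is trivial. So assume $v\le n\gamma$.

Call a round $t'<t_0$ *linear* if $v_{t'+1}\le v_{t'}-B_{t'}/M$. By Lemma 1(a), every other round before $t_0$ has $v_{t'+1}\le\pi v_{t'}$. Let $J(t')$ count the rounds before $t'$ that are not linear. The sum of $B_{t'}$ over linear rounds is at most $Mv$, and the increments of the clock are nonincreasing. So for $t'\le t_0$,
$$
v_{t'}\le\pi^{J(t')}v,\qquad X_{t'}\le X_{J(t')}+\frac{Mv}{n\gamma}\le X_{J(t')}+M .
$$

Let $\Delta=\overline\Delta-1=\Delta_j(C_0v)$, with $C_0\ge Me^M$. Suppose $J(t')=\Delta$ for some $t'<t_0$. Then (4) gives
$$
v_{t'}\le\omega_\Delta/C_0\le e^M\omega_{t'}/C_0\le\omega_{t'}/M .
$$
Lemma 1(c) gives $v_{t'+1}\le0$, a contradiction. Hence $J(t_0)\le\Delta$.

Counting round $t_0$ as one more round that is not linear, we obtain $X_{t_0+1}\le X_{\overline\Delta}+Mv/(n\gamma)$. Substitute this into (9) and use $v\le\kappa\nu$. ∎

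**The two delays are close.** By (4) and the definition of $\underline\Delta$,
$$
\pi^{\underline\Delta+l}C_0v\le\pi^lC_0^2R\,\omega_{\underline\Delta}\le0.6^l\,C_0^2R\,(1+l/T_1)\,\omega_{\underline\Delta+l}.
$$
The coefficient on the right is at most $1$ for some $l\le CR$. This proves the first assertion of Theorem 2.

### C.3 Test Error Upper Bound

Fix $t$ with $L(\mathbf W^{(t)})\le1/2$. Some margin is then at least $0.4$, while all margins are at most $CX_t+C\kappa$. Thus $X_t\ge c$. Put $\nu_t=\nu X_t$.

For a test sample, $yf=S_y+yZ(\boldsymbol\xi)$, where
$$
S_j=\frac1m\sum_r\big[(u_{j,r})_+-(-u_{-j,r})_+\big],\qquad Z(\boldsymbol\xi)=\frac1m\sum_{j,r}j\,\sigma(\langle\Pi\mathbf w_{j,r},\boldsymbol\xi\rangle).
$$
Let $\mathrm{err}_j$ be the test error conditional on $y=j$. It lies between $\mathbb P(S_j+jZ<0)$ and $\mathbb P(S_j+jZ\le0)$.

Since $(-u_{-j,r})_+\le\kappa\nu$, Lemma 2 gives
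$$
e^{-C\zeta}\Lambda\underline\Phi_j-C\kappa\ \le\ S_j/\nu_t\ \le\ e^{C\zeta}\Lambda\overline\Phi_j+C\kappa. \tag{10}
$$

Lemma 5 and (C3) give two norm estimates. For $\mathbf a\in\mathbb R^n$ and $\mathbf a'\in[-1,1]^{2m}$,
$$
\sigma_p\Big\|\sum_i\frac{a_i\boldsymbol\xi_i}{\sigma_p^2d}\Big\|=(1+O(\kappa))\frac{\|\mathbf a\|}{\sqrt d},\qquad
\frac{\sigma_p}m\Big\|\sum_la'_l\tilde{\mathbf w}_l\Big\|\le C\beta\Big(\frac1{\sqrt m}+\frac1{\sqrt d}\Big)\le C\kappa\nu. \tag{11}
$$
Write $\Pi\mathbf w_l=\Pi\tilde{\mathbf w}_l+\mathbf v_l$. Since $\rho_{l,i}\le CX_t$, admissibility and (11) give $\sigma_p\|\mathbf v_l\|\le C\nu_t$. By (11) again, $\sigma_p\|\nabla Z\|\le C\nu_t$ almost everywhere.

Lemma 5(2) gives $\sigma_p\|\Pi\mathbf w_l\|=\beta+O(\nu_t)$. The terms $\beta$ cancel between the two classes, so
$$
|\mathbb EZ|=\frac{\sigma_p}{\sqrt{2\pi}\,m}\Big|\sum_{j,r}j\|\Pi\mathbf w_{j,r}\|\Big|\le C\nu_t .
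$$
By (G2),
$$
\mathrm{err}_j\le\exp\big(-c\,(S_j/\nu_t-C)_+^2\big). \tag{12}
$$
With (10), and after decreasing $c$, this gives $\mathrm{err}_j\le2\exp(-c\Lambda^2\underline\Phi_j^2)$. Averaging over $j$ proves the upper bound in part 1.

### C.4 Test Error Lower Bounds

Let $\mathbf n$ be the unit vector in the direction of $\sum_iy_i\boldsymbol\xi_i$, and put $\psi_{j,r}=j\sigma_p\langle\mathbf w_{j,r},\mathbf n\rangle$. By Proposition 1,
$$
\psi_{j,r}=\frac{\sigma_p}{\|\sum_iy_i\boldsymbol\xi_i\|}\sum_i\big(\rho_{j,r,i}+O(\kappa)\big).
$$
The prefactor has order $\nu/n$ by (11). Hence $\psi_{j,r}\ge-C\kappa\nu$, and $\frac1m\sum_r\psi_{j,r}\ge c\nu_t$ for both $j$.

Fix $y$ and replace $\boldsymbol\xi$ by $\boldsymbol\xi-yx\sigma_p\mathbf n$, with $x\ge0$. The input of filter $(y,r)$ increases by at most $C\kappa\nu x$. The input of filter $(-y,r)$ changes by $x\psi_{-y,r}$. For a centered Gaussian $G$ and any real $a$, convexity gives $\mathbb E\sigma(G+a)\ge\mathbb E\sigma(G)+a/2$. Therefore
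$$
\mathbb E\big[yZ(\boldsymbol\xi-yx\sigma_p\mathbf n)\big]\le C\nu_t-cx\nu_t .
$$
Take $x=C(1+(S_y)_+/\nu_t)$ with $C$ large. By (G2), the event $S_y+yZ<0$ has probability at least $1/2$ after the shift. By (G3) and (10),
$$
\mathrm{err}_y\ge Q(x)\ge c\exp(-C\Lambda^2\overline\Phi_y^2).
$$
This completes part 1.

For part 2, let $\bar{\mathbf w}=\frac1m\sum_{j,r}j\Pi\mathbf w_{j,r}$. By (2) and Proposition 1,
$$
\bar{\mathbf w}=\frac1m\sum_{j,r}j\Pi\mathbf w^{(0)}_{j,r}+\sum_iy_i\big(\bar\rho_i+O(\kappa)\big)\frac{\boldsymbol\xi_i}{\sigma_p^2d}.
$$
So admissibility, (11) and Proposition 1 give
$$
\sigma_p\|\bar{\mathbf w}\|\approx\nu_t. \tag{13}
$$
We have $Z(\boldsymbol\xi)-Z(-\boldsymbol\xi)=\langle\bar{\mathbf w},\boldsymbol\xi\rangle$. When this exceeds $S_{+1}+S_{-1}$, either $S_{-1}-Z(\boldsymbol\xi)<0$ or $S_{+1}+Z(-\boldsymbol\xi)<0$. By the symmetry of $\boldsymbol\xi$,
$$
\mathrm{err}_{+1}+\mathrm{err}_{-1}\ge Q\Big(\frac{S_{+1}+S_{-1}}{\sigma_p\|\bar{\mathbf w}\|}\Big)\ge\frac12-C\kappa-C\Lambda\max_j\overline\Phi_j .
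$$
Dividing by two proves part 2.

### C.5 The Exact Constant

Assume (C5), so that $\zeta=\kappa$ and $\nu_t\le\kappa^2\beta$. Since $\sigma(z)=(z+|z|)/2$,
$$
2Z=\langle\bar{\mathbf w},\boldsymbol\xi\rangle+Y,\qquad Y=\frac1m\sum_{j,r}j\,|\langle\Pi\mathbf w_{j,r},\boldsymbol\xi\rangle| .
$$
We show that $Y$ is negligible. By Lemma 5, admissibility and $\nu\sqrt\iota\le\kappa$,
$$
\sigma_p^2|\langle\Pi\tilde{\mathbf w}_l,\mathbf v_{l'}\rangle|\le C\beta\kappa\nu+\frac{CnX_t\beta\sqrt\iota}{d}\le C\kappa\beta\nu_t .
$$
Also $\sigma_p^2|\langle\mathbf v_l,\mathbf v_{l'}\rangle|\le C\nu_t^2\le C\kappa\beta\nu_t$, and $\beta^2\sqrt{\iota/d}\le\kappa\beta\nu$. The covariances of the filter inputs are therefore
$$
\sigma_p^2\langle\Pi\mathbf w_l,\Pi\mathbf w_{l'}\rangle=\beta^2\mathbf 1(l=l')+O(\kappa\beta\nu_t).
$$
So the inputs have standard deviations $\beta+O(\kappa\nu_t)$ and pairwise correlations $O(\kappa\nu_t/\beta)$. It follows that $|\mathbb EY|\le C\kappa\nu_t$. By (G4) and (C3),
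$$
\operatorname{Var}Y\le C\beta^2/m+C\kappa^2\nu_t^2\le C\kappa^2\nu_t^2 .
$$
Thus $\mathbb P(|Y|>\kappa^{2/3}\nu_t)\le C\kappa^{2/3}$.

The variable $\langle\bar{\mathbf w},\boldsymbol\xi\rangle$ is Gaussian, with density at most $C/\nu_t$ by (13). Hence
$$
\Big|\mathrm{err}_j-Q\Big(\frac{2S_j}{\sigma_p\|\bar{\mathbf w}\|}\Big)\Big|\le C\kappa^{2/3}.
$$
Part 3 now follows from (10) and (13), because $Q$ is $1$-Lipschitz and $|Q(e^ax)-Q(x)|\le|a|$ for all $a,x$. ∎

## D Remaining Main Paper Proofs

### D.1 Proof of Corollary 1

By (12) and the aligned case of Lemma 2, it suffices to show that every misaligned filter satisfies
$$
(u^{(t)})_+\ge c\,n\gamma X_t\,\phi-C\nu_t .
$$
Let $v=|u^{(0)}|\le\kappa\nu$. For $\phi=\theta$, sum Lemma 1(d) over the rounds.

Next let $\phi=1-C\log(2/\theta)/T_1>0$, which forces $T_1\ge1$. By (4), $\pi_j^l/\omega_{j,l}\le C(3/4)^l/\omega_{j,0}$. By Lemma 3 and $B_0\le N\gamma b$, we have $\omega_{j,0}\ge\theta B_0/2$. Hence
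$$
\overline\Delta\le C\big(1+\log^+(v/\omega_{j,0})\big)\le C\big(\log(2/\theta)+v/B_0\big).
$$
Since $X_1\le1/T_1$ and $B_0=n\gamma X_1$,
$$
X_{\overline\Delta}\le\overline\Delta X_1\le\frac{C\log(2/\theta)}{T_1}+\frac{Cv}{n\gamma}.
$$
Lemma 2 and $X_t\ge c$ give the claim.

Finally, let $v\le\kappa\nu/\tau$ and $t\ge2$. With $t_0$ as in Section C.2, Lemma 1(d) and $\theta\ge1/\tau$ give $n\gamma X_{t_0}\le M\tau v\le M\kappa\nu$. Also $X_{t_0+1}\le X_{t_0}+X_1$. Since $D_1\ge D_0-X_1\ge D_0/2$, we have $X_t\ge\frac32X_1$. Now (9) gives the claim with $\phi=1/3$. The matching lower bound is Theorem 2(1) with $\overline\Phi_j\le1$. ∎

### D.2 Proof of Corollary 2

Here $b=K/T_1\to0$. On $[X_t,X_t+D_t]$, the derivative $\Psi'$ varies by a factor of at most $e^b$. So $\Psi(X_{t+1})-\Psi(X_t)=e^{O(b)}/T_1$, and $X_t-\chi(t/T_1)\to0$ uniformly over $t\le T$.

By Proposition 1, the training loss at round $T$ tends to $\ell(\chi(\bar t))\le\ell(\chi(2))<1/2$. Theorem 2(3) therefore applies, and part 1 follows at once.

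For part 2, note that for $t\le T$ the quantity $\omega_{j,t}$ is within a bounded factor of $\omega_j^*=\eta\|\boldsymbol\mu\|^2(1+\tau H_j)/m$. Thus, uniformly in $v$,
$$
\min\{T,\Delta_j(v)\}=\min\big\{T,\ \log^+_{1/\pi_j}(v/\omega_j^*)\big\}+O(1).
$$
The variables $u^{(0)}_{j,r}/(\sigma_0\|\boldsymbol\mu\|)$ are independent standard Gaussians. So $|A_j|/m\to1/2$, and all but a vanishing fraction of these variables have absolute value in $[e^{-\sqrt T},e^{\sqrt T}]$.

We also have $\pi_j\to1/2$ and $R\to1$. For the misaligned filters in that range, both $\min\{T,\underline\Delta_{j,r}\}/T$ and $\min\{T,\overline\Delta_{j,r}\}/T$ therefore tend to $a$, uniformly in $r$. Hence $\underline\Phi_j$ and $\overline\Phi_j$ both tend to $1-\chi(a\bar t)/(2\chi(\bar t))$. ∎

### D.3 Proof of Theorem 3

Constants in this proof may depend on $\Lambda$ and $c_0$. Take $\kappa=n^{-1/20}$ and $\delta=1/n$. In every downstream run,
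$$
\gamma=\Lambda n^{-2},\quad \nu=n^{-1},\quad \beta=n^{-1/4},\quad \lambda=\frac8{nT},\quad \alpha=O(1),\quad \iota\asymp\log n,\quad \bar t=2 .
$$
So (C1)–(C5) hold for large $n$. With probability tending to one, all $|\langle\tilde{\mathbf w}_l,\boldsymbol\mu\rangle|$ and $|\langle\tilde{\mathbf w}_l,\boldsymbol\mu'\rangle|$ are $O(n^{-5/4}\sqrt{\log n})$. In particular, the Gaussian initialization is admissible.

*Random initialization.* The ratio in Corollary 2 is
$$
\frac{m\sigma_0}{\eta\|\boldsymbol\mu\|(1+\tau H_j)}=\frac{n^{3/4}\,T}{4\sqrt\Lambda\,(1+\tau H_j)} .
$$

- In the centralized run there are $nT$ rounds and the logarithm of the ratio is $O(\log n)$. So $a=0$.
- In the random split, $h\to1/2$ and $H_j\ge h/2$. The ratio tends to zero, so $a=0$.
- In the sorted split, $H_j\le2h=O_{\mathbb P}(n^{-1/2})$ by Lemma 3. With probability tending to one the ratio is at least $n^{1/4}$. Since $T=\lceil\frac15\log_2n\rceil$, we get $a=1$.

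Corollary 2(2) gives the first row of the table.

*Pre-trained initialization.* View pre-training as FedAvg with $K=2$ and $\tau=1$. Its parameters are $\nu'\asymp n^{-11/10}$, $\lambda'=2/n$ and $T_1'=2n$. It satisfies Condition 1 with the same $\kappa$, its initialization is admissible, and its final clock value has order one.

By (2), Proposition 1 and Lemma 1(d) with $\theta=1$, pre-training changes the filters by
$$
\hat{\mathbf w}_{j,r}=j\,\Gamma_{j,r}\frac{\boldsymbol\mu'}{\|\boldsymbol\mu\|^2}+\sum_{i\le n'}jy'_i\rho_{j,r,i}\frac{\boldsymbol\xi_i'}{d},\qquad \Gamma_{j,r}\asymp n'\gamma\asymp n^{-6/5},\quad 0\le\rho_{j,r,i}\le C .
$$
By (11), $\|\hat{\mathbf w}_{j,r}\|=O(n^{-11/10})$. This is smaller than $\kappa\min\{\nu,\beta/\sqrt\iota\}=n^{-21/20}$ for large $n$.

With probability tending to one, $|\langle\boldsymbol\xi'_i,\boldsymbol\mu\rangle|\le C\sqrt{n\log n}$ for all $i$. Therefore, for every filter,
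$$
u^{(0)}_{j,r}=\Gamma_{j,r}\frac{\langle\boldsymbol\mu',\boldsymbol\mu\rangle}{\|\boldsymbol\mu\|^2}+O\big(n^{-17/10}\sqrt{\log n}\big)+O\big(n^{-5/4}\sqrt{\log n}\big)\asymp n^{-6/5}.
$$
So the pre-trained initialization is admissible and all its filters are aligned. It is independent of the downstream data. Corollary 2(1) gives the second row of the table. ∎
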